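# Optimal Recovery for Sparse Random Geometric Graph Matching with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study seedless matching of two random geometric graphs of bounded average degree in a fixed dimension $d\ge2$. The latent positions, the edges and the vertex features may all be noisy. We show that a positive fraction of the vertices can be matched above the percolation threshold of the individual graphs, and cannot be matched below it. This threshold depends neither on the position noise nor on how many edges the graphs share. A message passing network of polylogarithmic depth attains it, and computes bounded candidate lists whose hit rate is arbitrarily close to the best possible. Finally, we show that the model has no information–computation gap: up to an arbitrarily small loss in accuracy and in the signal-to-noise ratio of the features, a polynomial-time algorithm is as accurate as the Bayes-optimal estimator.

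## 1 INTRODUCTION

Graph neural networks (GNNs) are a standard tool for aligning two networks built on the same entities. Liu and Austern (2025) gave a probabilistic explanation of their success. In a random intersection graph with noisy features, averaging over neighbors can yield perfect recovery when the features alone fail. Their theorem needs an average degree much larger than $\log^2n$, and they ask about other latent distributions and about partial recovery.

Many networks have bounded degree and low-dimensional geometry. Perfect recovery is then impossible, and the questions are when some vertices can be matched, how many, and whether an efficient method can match that many. Wang et al. (2022) leave the matching of low-dimensional random geometric graphs open. Huang et al. (2026a) list both fixed dimension and sparsity among their open problems. We address these questions at bounded degree in every fixed dimension.

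### 1.1 Contributions

1. We prove that the threshold for partial recovery is the percolation threshold of each graph separately. A GNN attains it without seeds or features, even if the graphs have no edge in common.
2. We find the largest fraction of vertices whose partner can be confined to a list of bounded size. It is the fraction lying in the giant component of both graphs.
3. With arbitrarily weak vertex features, we attain the Bayes-optimal accuracy in polynomial time, in the sense of Theorem 3.

### 1.2 Limitations

1. The critical point itself is not settled.
2. Theorem 3 holds on average over the feature strength, or with an arbitrarily small advantage in it. It does not give optimality at each fixed strength. The features are independent of the positions.
3. The network uses vertex identifiers and a handcrafted readout. The constants are very large, especially in Theorem 3, and we report no experiments.

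### 1.3 Related work

In sparse correlated Erdős–Rényi graphs, partial recovery requires the *intersection* graph to percolate (Ganassali et al., 2021; Ding and Du, 2023). The efficient algorithms of Mao et al. (2023) and Ganassali et al. (2024) also need a correlation above Otter's threshold. Neither obstacle appears here.

Matching from observed point clouds or Gram matrices is studied by Kunisky and Niles-Weed (2022), Wang et al. (2022), Even et al. (2024) and Niu et al. (2026). Fan et al. (2026) prove locality of the posterior for observed points on a line. For binary geometric graphs, Rácz and Sridhar (2023) analyze the computationally inefficient $k$-core estimator at growing degree. Huang et al. (2026a,b) give algorithms and statistical limits for dense graphs in dimension at least logarithmic in $n$. We know of no earlier recovery guarantee at bounded degree.

Our signatures are related to distance sequences (Bollobás, 1982) and degree profiles (Ding et al., 2021). Lemma 1 adapts standard renormalization arguments (Penrose and Pisztora, 1996; Grimmett, 1999, Chapter 7). The modified distance in Lemma 3 follows an idea of Garet and Marchand (2010). El Alaoui and Montanari (2021) showed that a little side information makes local algorithms optimal for estimation on a known amenable graph. Theorem 3 is in that spirit, but here neither the positions nor the relative placement of the two graphs is known.

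### 1.4 Notations

We write $B(x,\rho)$ for a Euclidean ball, $\Lambda_t=[-t,t]^d$, and $G[V]$ for an induced subgraph. Primed symbols refer to the second graph. Mutual information is $I$ and entropy is $H$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

## 2 PROBLEM DEFINITION

Fix $d\ge2$, a convex body $\mathcal D\subset\mathbb R^d$ of volume one, and $\sigma\ge0$. Fix a connection function $\varphi:\mathbb R^d\to[0,1]$ that is a nonincreasing function of $|x|$ and vanishes for $|x|>r$, where $r\ge1$. Assume $\lambda:=\int\varphi>0$. This is the limiting average degree.

**Definition 1** (Correlated geometric graphs). Independently for $i\in[n]$, draw $u_i$ uniformly from $n^{1/d}\mathcal D$ and $u_i'\sim\mathcal N(u_i,\sigma^2I_d)$. Given the positions, distinct pairs $\{i,j\}$ are independent. Each is an edge

- of $G$ with probability $\varphi(u_i-u_j)$,
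- of $G'$ with probability $\varphi(u_i'-u_j')$,
- of both with probability $\psi(u_i-u_j,u_i'-u_j')$.

Here $\psi$ is any even measurable function compatible with these marginals. The vertices of $G'$ are then relabeled by a uniform permutation $\pi^*$.

For example, $\sigma=0$, $\varphi=q\mathbf 1_{B(0,r)}$ and $\psi=q\varphi$ give two independent subsamples of one geometric graph, as in Liu and Austern (2025). Taking $q=1$ and $\sigma>0$ gives the perturbation of Wang et al. (2022). Taking $\sigma=0$, $q\le1/2$ and $\psi=0$ gives edge-disjoint graphs.

**Definition 2** (Features). Each vertex $j$ of $G'$ carries an independent $z_j\sim\mathcal N(0,1)$. Each vertex $i$ of $G$ carries $y_i=\sqrt\gamma\,z_{\pi^*(i)}+\mathcal N(0,1)$, with independent noise. The case $\gamma=0$ amounts to having no features.

We observe $(G,G',y,z)$ and know the parameters. The positions are hidden. The *accuracy* of a permutation $\hat\pi$ is $\frac1n\sum_i\mathbb P(\hat\pi(i)=\pi^*(i))$, and $\mathrm{OPT}_n(\gamma)$ is its maximum over all estimators. *Partial recovery* means accuracy bounded away from zero. The *hit rate* of lists $L(i)\subset V(G')$ is $\frac1n\sum_i\mathbb P(\pi^*(i)\in L(i))$.

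In the *infinite model*, the $u_i$ form a Poisson process of unit intensity on $\mathbb R^d$. Each graph is then a random connection model. Let $a_c$ be the critical intensity for an infinite component under $\varphi$, so the graphs are supercritical when $a_c<1$. Let $\theta$ be the probability that a vertex added at the origin lies in an infinite component of both graphs. Then $\theta=0$ if $a_c>1$, and $\theta>0$ if $a_c<1$ (Lemma 2).

## 3 MAIN RESULTS

Independently in each graph, declare each vertex a *probe* with probability $\eta$. The other vertices induce the *skeleton*, whose graph distance is $D$. For a skeleton vertex $w$, let $\xi(w)$ be its number of probe neighbors. Starting from one-hot vectors, run on the skeleton the entrywise propagation rule
$$x_i^{\ell+1}=\mathbf 1\Big\{x_i^\ell+\sum_{j\sim i}x_j^\ell\ge1\Big\}.$$
Thus $x_i^\ell$ indicates the skeleton ball of radius $\ell$ around $i$.

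For $R$ a power of $32$, put $K=R^{1/5}$ and $h=R^{4/5}$. For $0\le l<K$, define the shells and the readout
$$A_l(i)=\{w:lh\le D(i,w)<(l+1)h\},\qquad s_l(i)=\sum_{w\in A_l(i)}(\xi(w)-\bar\xi),$$
where $\bar\xi$ is the average of $\xi$ over $A(i)=\bigcup_lA_l(i)$. Skeleton vertices $i$ of $G$ and $j$ of $G'$ *pass at scale $R$* if
$$\sum_l s_l(i)s_l'(j)>K^{1/4}\Big(\sum_l|A_l(i)|\,s_l'(j)^2\Big)^{1/2}.\tag{1}$$

Let $R_1$ be the least power of $32$ with $R_1^\alpha\ge\log^2n$, where $\alpha=\alpha(d)>0$ is a small constant. The list $L(i)$ consists of all $j$ that pass with $i$ at every scale $R_0,32R_0,\dots,R_1$. We leave it empty if $i$ is a probe or if more than $k$ vertices pass. The network has depth $R_1=(\log n)^{O(1)}$ and does not use the features.

**Theorem 1** (Partial recovery). *Let $a_c<1$. For every $\varepsilon>0$ there are constants $\eta,R_0,k$ such that the lists have hit rate at least $\theta-\varepsilon$ for all large $n$. In particular, partial recovery is possible in polynomial time.*

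The shells of a supercritical graph are close to Euclidean annuli. Partners therefore see nearly the same annuli, and hence correlated fluctuations in the number of vertices. The difficulty is that errors in the shell boundaries could overwhelm these fluctuations. We avoid this by measuring distance on the skeleton and fluctuations on the independent probes.

The next result shows that the value $\theta$ cannot be improved.

**Theorem 2** (Impossibility). *For every fixed $\gamma\ge0$, any estimator whose lists have size $o(n)$ has hit rate at most $\theta+o(1)$. In particular, partial recovery is impossible if $a_c>1$.*

**Remark 1** (Noise). The threshold $a_c=1$ does not involve $\sigma$, $\psi$ or $\gamma$. For independent subsamples, it is the edge retention probability $q$ that must be supercritical, not $q^2$.

Our main theorem concerns the exact fraction of correct matches.

**Theorem 3** (Optimal accuracy). *Let $a_c<1$. For all $\Gamma,\varepsilon>0$ there is a polynomial-time algorithm whose accuracy $\mathrm{ACC}_n(\gamma)$ satisfies, for all large $n$,*
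$$\int_0^\Gamma\big(\mathrm{OPT}_n(\gamma)-\mathrm{ACC}_n(\gamma)\big)\,d\gamma\le\varepsilon.$$
*Consequently, for all $0\le\gamma_0<\gamma$ and $\varepsilon>0$, some polynomial-time algorithm has accuracy at least $\mathrm{OPT}_n(\gamma_0)-\varepsilon$ at feature strength $\gamma$, for all large $n$.*

The algorithm uses the lists to cut the problem into pieces of bounded size. It runs Bayesian inference on each piece and then solves one assignment problem. We prove that the pieces predict the features almost as well as the whole data set does. We then show that this forces their matching probabilities to be close to the true posterior probabilities.

**Remark 2** (Weak features). Taking $\gamma_0=0$ shows that one arbitrarily noisy number per vertex lets an efficient algorithm do as well as the best featureless estimator. Such features achieve no partial recovery without the graphs.

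## 4 OPEN PROBLEMS

It remains open whether Theorem 3 holds at each fixed $\gamma$, including $\gamma=0$, and whether $\mathrm{OPT}_n$ converges. It would also be useful to know whether an anonymous GNN with mean aggregation attains the percolation threshold. Finally, long-range edges distort graph distances and would call for a different signature.

## A PRELIMINARIES

In the proofs we identify each vertex with its partner when convenient. Let $\theta_1(a)$ be the percolation probability of one random connection model of intensity $a$.

**Proposition 1** (Küpper and Penrose, 2026, Theorem 5.1, building on Penrose, 2022, 2025). *Let $a>a_c$. The order of the largest component in a cube of side $L$, divided by $L^d$, converges in probability to $a\theta_1(a)>0$.*

The second largest component then has $o(L^d)$ vertices in probability. Indeed, the density of vertices in components of order above $m$ tends to $a\theta_1(a)$ as $L\to\infty$ and then $m\to\infty$.

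**Proposition 2** (Talagrand, 1995). *In a product probability space, $\mathbb P(\mathcal A)\,\mathbb P(d_T(\cdot,\mathcal A)\ge s)\le e^{-s^2/4}$, where*
$$d_T(\omega,\mathcal A)=\sup_{c\ge0,\ \|c\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{i:\omega_i\ne\omega_i'}c_i.$$

**Proposition 3** (Verdú, 2010). *Let $P,Q$ be laws on $\mathbb R^n$ with finite second moments. Let $P_\gamma,Q_\gamma$ be the corresponding laws of $y=\sqrt\gamma Z+\mathcal N(0,I_n)$, and let $m_P,m_Q$ be the posterior means of $Z$. Then*
$$\mathrm{KL}(P_\Gamma\|Q_\Gamma)=\frac12\int_0^\Gamma\mathbb E_{P_\gamma}|m_P(y)-m_Q(y)|^2\,d\gamma.$$

This is Girsanov's formula for the process $\gamma Z+W_\gamma$, with $W$ a Brownian motion, since its endpoint is sufficient for $Z$.

We also use two elementary facts.

*Poisson approximation.* Take a ball of polylogarithmic radius at distance at least $\log n$ from the complement of $n^{1/d}\mathcal D$. The configuration of vertices with $u_i$ or $u_i'$ in this ball is within total variation $o(1)$ of its law in the infinite model.

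*Insertion.* Fix $\delta,b>0$. Two points at distance at most $b$ in a box with sides at least one are joined, with probability at least $c(\delta,b)>0$, through an independent Poisson process of intensity $\delta$ in that box. To see this, require one point in each of a chain of small balls along the segment, together with the edges between consecutive points.

## B AUXILIARY LEMMAS

Given $t$, call a vertex *large* if its component has $\ell_\infty$-diameter greater than $20t$.

**Lemma 1** (Local uniqueness). *Consider a random connection model of intensity $a>a_c$. For large $t$, with probability at least $1-\exp(-t^{1/3})$:*

*(i) $\Lambda_t$ contains a large vertex;*

*(ii) all large vertices of $\Lambda_{4t}$ are joined by paths inside $\Lambda_{5t}$.*

*Proof.* First consider the intensity $a'=(a+a_c)/2$, and tile space by cubes of side $L$. Call a component *big* if it has more than $a'\theta_1(a')L^d/2$ vertices. Call a cube *good* if it induces a big component and the concentric cube of side $3L$ induces only one. Big components of adjacent good cubes are joined inside the tripled cubes. By Proposition 1, the probability $p$ that a cube is bad tends to zero as $L\to\infty$. Any $j$ cubes are all bad with probability at most $p^{j/3^d}$.

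Take a box with sides between $\sqrt t$ and $30t$, and call a cube *inner* if its triple lies in the box. Suppose two given inner cubes are not joined by a path of good inner cubes. Then some $*$-connected set of bad inner cubes separates them or contains one of them (Timár, 2013). If this set has $j<\sqrt t/(2L)$ cubes, it cannot cut across the box, so it comes within $j$ steps of one of the two cubes. The failure probability is therefore at most
$$\sum_{j\ge1}2(2j+1)^dC^jp^{j/3^d}+(Ct)^d\sum_{j\ge\sqrt t/(2L)}C^jp^{j/3^d}\le\frac1{10},$$
for a large constant $L$ and all large $t$.

For (i), take $c\sqrt t$ disjoint boxes of length $30t$ and width $\sqrt t$ that start in $\Lambda_{t/2}$. Independently, each provides a large vertex in $\Lambda_t$ with probability at least $9/10$.

For (ii), let $\Lambda^{(j)}=\Lambda_{4t+j\sqrt t}$ for $0\le j\le\sqrt t$. Let $\mathcal F_j$ be the configuration in $\Lambda^{(j)}$, and fix vertices $v,w$ of $\Lambda^{(0)}$. Define $E_j$ as the event that $v,w$ are not joined in $\Lambda^{(j+1)}$, although both of their components in $\Lambda^{(j)}$ have a neighbor in the shell $\Lambda^{(j+1)}\setminus\Lambda^{(j)}$. If $v,w$ violate (ii), every $E_j$ occurs. Since $E_j$ is $\mathcal F_{j+1}$-measurable, it suffices to prove $\mathbb P(E_j\mid\mathcal F_j)\le1-c$ and take a union bound over $v,w$.

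Given $\mathcal F_j$, each of the two components has a Poisson number of neighbors in the shell. If either mean is at most one, the bound holds with $c=e^{-1}$. Otherwise, split the shell's vertices into a main layer of intensity $a'$ and four thin layers of intensity $(a-a')/4$. With probability at least $c$, the first two thin layers contain a neighbor of the respective components.

The shell is a union of $2d$ boxes, and any two of its inner cubes can be linked through at most three of them. So with probability at least $7/10$, the main layer has a good path between inner cubes near these two neighbors. By insertion, the last two thin layers attach the neighbors to this path with probability at least $c$. Then $v,w$ are joined. ∎

In particular, the infinite component is unique. Let $\theta^\eta$ be the probability that an added vertex has, in both graphs, a neighbor in an infinite skeleton component. Thus $\theta^0=\theta$.

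**Lemma 2.** *If $1-\eta>a_c$, then $\theta^\eta>0$. If $a_c<1$, then $\theta^\eta\to\theta$ as $\eta\downarrow0$.*

*Proof.* Split the vertices into a main layer, whose skeletons are still supercritical, and two thin layers. For some $b$, with probability at least $1/2$ both main skeletons have a vertex of an infinite component within distance $b$ of the added vertex. By insertion, the first thin layer makes the connection in $G$ with probability at least $c$. The second does so in $G'$, independently.

For the limit, couple the skeletons monotonically in $\eta$ and fix a supercritical one. By uniqueness, a vertex in the infinite component of $G$ has a finite path to the infinite component of that skeleton. For small $\eta$ this path contains no probe. The same holds in $G'$. ∎

For the rest of this appendix and the next, assume $1-\eta>a_c$ and put
$$t=R^\alpha,\qquad \Delta=R^{3/5}.$$
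"Large" now refers to skeleton components. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-R^c)$ for all large $R$. We write $X\lesssim Y$ if $X\le R^{C\alpha}Y$ for large $R$, with $C$ depending only on $d$. We take $\alpha$ small enough in terms of these finitely many constants. Lemmas 3–5 concern the infinite model.

**Lemma 3** (Shells are annuli). *There are deterministic radii $0=\rho_0\le\dots\le\rho_K\le rR$, with $R\lesssim\rho_K$ and $\rho_{l+1}-\rho_l\le2rh$, such that w.o.p. the skeleton has these properties.*

*(i) Within $B(0,R^2)$, every ball of radius $r$ contains at most $t$ vertices, and every cube of side $3t$ contains a large vertex.*

*(ii) For all large $v,w$ with $|u_v|\le t$, and all $1\le l\le K$,*
$$|u_w|\le\rho_l-\Delta\implies D(v,w)<lh,\qquad |u_w|\ge\rho_l+\Delta\implies D(v,w)\ge lh.$$

*The radii are the same for both graphs.*

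*Proof.* Identify vertices with their positions. Apply Lemma 1 and a Poisson tail bound around every integer point of $B(0,2R^2)$. This gives (i) w.o.p. Chaining the local connections along a segment also gives
$$D(v,w)\le t^{d+2}(1+|v-w|)\quad\text{for all large }v,w\in B(0,R^2).\tag{2}$$

*A modified distance.* Let $M=t^{d+4}$. Define $\tilde D(x,x')$ as the least cost of a route from $x$ to $x'$ made of skeleton edges, at cost one each, and jumps between arbitrary points, at cost $M(1+\text{length})$ each. The law of $\tilde D$ is invariant under rigid motions, and for $x\ne x'$,
$$|x-x'|/r\le\tilde D(x,x')\le M(1+|x-x'|).$$
An optimal route between points of $B(0,3rR)$ thus visits at most $N=CMR$ points and stays in $B(0,R^2)$.

Under (2), $\tilde D=D$ for large vertices of $B(0,3rR)$. Indeed, cut an optimal route at its large vertices. A piece that is not a single edge consists of $j\ge1$ jumps of total length $\ell$, separated by paths in components of diameter at most $20t$. By (2), its ends are joined by a path of length at most
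$$t^{d+2}(1+\ell+20\sqrt d\,tj)\le M(j+\ell),$$
which is at most the cost of the piece.

*Concentration.* Use one independent coordinate for each unit cube. It holds the cube's vertices and the random variables that decide their edges within the cube and to lexicographically later cubes.

If $j$ of the cubes visited by an optimal route are changed, $\tilde D$ increases by at most $CMj$. To see this, go along the route. For each changed cube, jump from the first visit to the last, and replace the entering and leaving edges by jumps. Proposition 2, with weights $N^{-1/2}$ on the visited cubes, now gives for every $x_0$
$$\mathbb P(\tilde D\le x_0)\,\mathbb P(\tilde D\ge x_0+CMt\sqrt N)\le e^{-t^2/4}.$$

Let $g(s)$ be the smallest median of $\tilde D(0,se_1)$. Then $g(0)=0$, $g(s)\ge s/r$ and $|g(s)-g(s')|\le M(1+|s-s'|)$. A union bound over a net shows that w.o.p.
$$|\tilde D(0,x)-g(|x|)|\le R^{0.55}\quad\text{for all }|x|\le3rR.\tag{3}$$

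*The radii.* Let $s<s'\le3rR$. An optimal route from $0$ to $s'e_1$, drawn with straight segments, meets the sphere of radius $s$. Splitting it there costs at most $CM$. Since (3) has positive probability,
$$g(s')-g(s)\ge(s'-s)/r-CR^{0.55}.\tag{4}$$
Set $\rho_l=\inf\{s:g(s)\ge lh\}$, so that $|g(\rho_l)-lh|\le2M$. The stated bounds on the radii follow from (4) and the properties of $g$.

Moving the root from $0$ to $v$ changes $\tilde D$ by at most $M(1+t)$. Hence (3) and (4) give (ii) for $|u_w|\le3rR$. For more distant $w$, we have $D(v,w)\ge|u_w-u_v|/r\ge R$. ∎

**Lemma 4.** *Let $f$ be weights on the skeleton vertices of $B(0,3rR)$, determined by the skeleton. Given a skeleton satisfying Lemma 3(i), with probability at least $1-2e^{-t}$,*
$$\Big|\sum_wf(w)(\xi(w)-\eta\lambda)\Big|\le t^2\|f\|_2.$$

*Proof.* For a probe $p$, let $F(p)=\sum_{w\sim p}f(w)$. Given the skeleton, the sum in question is the centered Poisson sum of $F$ over the probes. We have $|F|\le t\|f\|_2$, and the variance is at most $t\lambda\|f\|_2^2$ by Cauchy–Schwarz. Apply Bernstein's inequality. ∎

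Define the annuli $\Omega_l=\{x:\rho_l+\Delta<|x|<\rho_{l+1}-\Delta\}$ and the idealized readouts
$$S_l=\sum_{w\text{ large},\ u_w\in\Omega_l}(\xi(w)-\eta\lambda).$$
Define $S_l'$ in the same way from $G'$ and the positions $u'$. Let $\Omega_l^-$ be $\Omega_l$ with $\Delta$ replaced by $2\Delta$.

**Lemma 5** (Signal). $\mathbb E[S_lS_l']\ge c\operatorname{vol}(\Omega_l^-)$.

*Proof.* Let $f$ be bounded weights with bounded support, determined by the skeleton of $G$. Let $Y$ be a functional with all moments finite. The Mecke equation gives
$$\mathbb E\Big[Y\sum_wf(w)(\xi(w)-\eta\lambda)\Big]=\eta\int\mathbb E\big[F(p)(Y^{+p}-Y)\big]\,du.\tag{5}$$
Here $p$ is a probe of $G$ added at $u$. Its displacement, its role in $G'$ and its edges are drawn at random. The same identity holds with the graphs exchanged.

Apply (5) with $Y=S_l'$. Then $F(p)$ counts the large skeleton neighbors of $p$ in $\Omega_l$. Define $F'(p)$ likewise in $G'$.

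If $p$ is also a probe of $G'$, then $Y^{+p}-Y=F'(p)$.

Otherwise $Y^{+p}-Y=\sum_wf'(w)(\xi'(w)-\eta\lambda)$, where $f'\ge0$ indicates the vertices of $\Omega_l$, possibly including $p$, that become large when $p$ is added. These weights are determined by the enlarged skeleton of $G'$. Apply the exchanged identity to them, with $F(p)$ as the functional. Adding a vertex cannot decrease $F(p)$, so this case contributes a nonnegative amount. Therefore
$$\mathbb E[S_lS_l']\ge\eta^2\int\mathbb E[F(p)F'(p)]\,du.$$
For $u\in\Omega_l^-$, the integrand is at least $\theta^\eta-\mathbb P(|u_p'-u_p|>\Delta/2)$. Lemma 2 completes the proof. ∎

## C PROOFS OF THE PARTIAL RECOVERY RESULTS

**Proposition 4** (Near pairs pass). *In the infinite model, w.o.p. every large vertex $v$ of $G$ with $|u_v|\le t$ passes at scale $R$ with every large vertex $v'$ of $G'$ with $|u'_{v'}|\le t$.*

*Proof.* Work on the event of Lemma 3 for both graphs. The shell $A_l(v)$ contains the large vertices of $\Omega_l$. Its other vertices lie within $\Delta$ of the spheres of radii $\rho_l$ and $\rho_{l+1}$, so their number is $\lesssim R^{d-1}\Delta=R^d/K^2$. Also
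$$|A_l(v)|\lesssim R^d/K,\qquad R^d\lesssim|A(v)|\lesssim R^d.$$

Apply Lemma 4 to the indicators of these sets, with a union bound over $v$ and $l$. W.o.p.,
$$|S_l|\lesssim R^{d/2}K^{-1/2},\qquad |s_l(v)-S_l|\lesssim R^{d/2}K^{-1}.$$
The second bound includes the effect of centering by $\bar\xi$ instead of $\eta\lambda$, which is $|A_l(v)|/|A(v)|$ times the centered sum over $A(v)$. The same bounds hold in $G'$. Consequently,
$$\Big|\sum_ls_l(v)s_l'(v')-\sum_lS_lS_l'\Big|\lesssim\frac{R^d}{\sqrt K},\qquad\Big(\sum_l|A_l(v)|s_l'(v')^2\Big)^{1/2}\lesssim\frac{R^d}{\sqrt K}.\tag{6}$$

The product $S_lS_l'$ depends only on vertices with $u$ or $u'$ within $Ct$ of $\Omega_l$. Different annuli are at least $2\Delta$ apart. So deleting all vertices with displacement above $\Delta$ makes these products independent.

After this deletion, truncate each product at $R^{C\alpha}R^d/K$. W.o.p. neither operation changes anything. The products have second moments polynomial in $R$, so their means change by $o(1)$. Hoeffding's inequality then gives, w.o.p.,
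$$\Big|\sum_l\big(S_lS_l'-\mathbb E[S_lS_l']\big)\Big|\lesssim R^d/\sqrt K.$$

The sets $\Omega_l^-$ cover $B(0,\rho_K)$ except for volume $CKR^{d-1}\Delta=CR^d/K$. By Lemma 5, the total mean is therefore at least $R^{d-C\alpha}$. By (6), the left side of (1) is at least $R^{d-C\alpha}/2$, while the right side is at most $R^{d-1/20+C\alpha}$. ∎

**Proposition 5** (Far pairs fail). *In the finite model, condition on $u_1$ being at distance at least $2rR_1$ from the boundary. The probability that some $j$ with $|u_j'-u_1|\ge5rR_0$ passes with vertex $1$ at all scales is at most $\sum_{R\ge R_0}\exp(-R^c)+o(1)$.*

*Proof.* Fix a scale $R$ and let $B=B(u_1,2rR)$. Delete the probes of $G$ in $B$, and condition on the remaining configuration. W.o.p. the following all hold:

- at most $2\operatorname{vol}(B)$ vertices were deleted;
- none of them has displacement $2rR$ or more;
- each ball of radius $r$ centered in $B$ contains at most $t$ skeleton vertices.

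On the second event, deletion does not affect $s'(j)$ for any $j$ with $|u_j'-u_1|\ge5rR$. We may therefore treat $s'(j)$ as fixed.

For $w\in A_l(1)$, let $f(w)$ be $s_l'(j)$ minus the average of these values over $A(1)$. The left side of (1) is $\sum_wf(w)\xi(w)=\sum_pF(p)$, summed over the deleted probes. The square root on the right side is at least $\|f\|_2$.

The deleted probes are independent and uniform in $B$. Since $\sum_wf(w)=0$, each $F(p)$ has mean zero. As in Lemma 4, Bernstein's inequality bounds the probability that their sum exceeds $t^2\|f\|_2$ by $e^{-t}$. Finally, $t^2\le K^{1/4}$.

For $R<R_1$, take a union bound over the $j$ with $5rR\le|u_j'-u_1|<160rR$, whose expected number is $O(R^d)$. For $R=R_1$, take it over all remaining $j$, using $ne^{-R_1^\alpha}\to0$. ∎

*Proof of Theorem 1.* By Lemma 2, choose $\eta$ with $(1-\eta)^2\theta^\eta\ge\theta-\varepsilon/4$. In the infinite model, an added vertex lies in infinite skeleton components of both graphs with this probability.

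The Mecke equation, Cauchy–Schwarz and Proposition 4 show that the probability that it does so, has displacement at most $R^\alpha/2$, and fails with its partner at scale $R$, is at most $\exp(-R^c)$. Sum over the scales and apply Poisson approximation. For $R_0$ large, vertex $1$ passes with its partner at all scales with probability at least $\theta-\varepsilon/2$.

Increase $R_0$ so that the bound in Proposition 5 is at most $\varepsilon/4$. The expected number of vertices of $G'$ within $5rR_0$ of $u_1$ is $O(R_0^d)$. By Markov's inequality, a constant $k$ gives the claimed hit rate.

To obtain a permutation, take $\varepsilon<\theta$ and put $p=(\theta-\varepsilon)/k$. Each vertex of $G$ picks a uniform member of its list. Each picked vertex of $G'$ accepts a uniform one of the vertices that picked it, and we complete the matching arbitrarily. In expectation at least $pn$ picks are correct, and these have distinct targets. At most $pn/2$ targets are picked more than $2/p$ times. The accuracy is therefore at least $p^2/4$. ∎

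## D PROOFS OF THE IMPOSSIBILITY RESULTS

**Lemma 6.** *Fix $m$ and $\Gamma$. Consider any lists of size $k=o(n)$. Let $J$ count the $i$ with $\pi^*(i)\in L(i)$ such that $i$ or $\pi^*(i)$ lies in a component with at most $m$ vertices. Then $\mathbb EJ=o(n)$, uniformly over estimators and $\gamma\le\Gamma$.*

*Proof.* Let $\mathbb P_0$ be the law obtained by replacing $y$ with an independent copy. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac n2\log(1+\gamma)$.

Under $\mathbb P_0$, given the data and the lists, the law of $\pi^*$ is invariant under composition with automorphisms of either graph. Fix a graph and an isomorphism type of order at most $m$, and permute its $N$ components of that type uniformly. Each component has at most $mk$ images that produce a hit. So the probability that at least $j$ components produce a hit is at most
$$\binom Nj(mk)^j\frac{(N-j)!}{N!}=\frac{(mk)^j}{j!}.$$

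There are boundedly many types. For fixed $\delta>0$, the event $J\ge\delta n$ thus forces $j\ge cn$ for one of them, and $\log(1/\mathbb P_0(J\ge\delta n))\gg n$. Data processing gives
$$\mathbb P(J\ge\delta n)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(J\ge\delta n))}\to0.\qquad∎$$

*Proof of Theorem 2.* Let $\mathcal E_m$ be the event that both components of vertex $1$ have more than $m$ vertices. By Lemma 6, the hit rate is at most $\mathbb P(\mathcal E_m)+o(1)$. By Poisson approximation, $\lim_m\lim_n\mathbb P(\mathcal E_m)=\theta$. ∎

Combining this argument with Theorem 1, for every $\varepsilon>0$ we can compute lists of bounded size such that, for some $m_0$ and all large $n$,
$$\mathbb P\big(\mathcal E_{m_0},\ \pi^*(1)\notin L(1)\big)\le\varepsilon.\tag{7}$$

## E PROOFS OF THE OPTIMAL ACCURACY RESULTS

Until Lemma 10, the features have strength $\Gamma$. Put $\kappa=\frac12\log(1+\Gamma)$, the mutual information between the features of two partners. All structural quantities below are independent of the features.

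Tile space by *blocks* of a large constant side $b$, and set $m=2b^d$. For a block $\beta$, let $V_\beta=\{i:u_i\in\beta\}$. Call $\beta$ *active* if $|V_\beta|\le m$ and $\beta$ is at distance at least $\log n$ from the complement of $n^{1/d}\mathcal D$. We use the following terms in $G$, and likewise in $G'$ with the same sets $V_\beta$.

- The *core* $C_\beta$ of an active block is the largest component of $G[V_\beta]$, with ties broken at random. Inactive blocks have empty cores.
- An edge is *cut* if its ends belong to different blocks.
- A vertex is *loose* if it is in an active block, is outside the core, and its component has no cut edge.
- All other vertices outside the cores are *exceptional*. An edge is exceptional if it is cut or has an exceptional end.

**Lemma 7.** *For large $b$ and then large $n$, the expected number of exceptional vertices and edges is $O(nb^{-1/2})$. So is the expected number of vertices in cores of order at most $b$.*

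*Proof.* Blocks near the boundary of the domain contribute $o(n)$. For any other block, put $t=b^{1/(4d)}$. With probability $1-\exp(-b^c)-o(1)$, the block is active and the following hold within distance $b$ of it, in both graphs:

- the conclusions of Lemma 1, for the whole graph, around each integer point;
- each ball of radius $r$ contains at most $t$ vertices;
- all displacements are at most $t$.

On this event, the large vertices at depth at least $10t$ in the block are joined within $V_\beta$. There are at least $c(b/t)^d=cb^{d-1/4}$ of them.

Any other component induced by $V_\beta$ either stays at depth below $10t$ or has diameter at most $20t$. It therefore has $O(b^{d-1}t^2)$ vertices and is not the core. If it meets a cut edge, it stays at depth $O(t)$. The block thus meets $O(b^{d-1}t^3)=O(b^{d-1/2})$ exceptional vertices and edges. The complementary event contributes negligibly, by Cauchy–Schwarz. ∎

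Let $X_\beta=(|V_\beta|,C_\beta,C_\beta')$, where the two cores are recorded as graphs with independent random labels. Let $y_\beta,z_\beta$ be the features on these cores, and put
$$\iota_\beta=\log\frac{p(y_\beta\mid z_\beta,X_\beta)}{p_0(y_\beta)},$$
where $p_0$ is the product $\mathcal N(0,1+\Gamma)$ density.

For an active block, the conditional law of the true partial matching between the cores, given $X_\beta$, depends on neither $\beta$ nor $n$. These laws form a finite *table*, which we build into the algorithm.

**Lemma 8** (Blocks carry the information).
$$I(y;z\mid G,G')\le\sum_\beta\mathbb E\iota_\beta+O(nb^{-1/4}\log b)+o(n).$$

*Proof.* Let $\mathcal S$ consist of the two graphs, the counts $|V_\beta|$, the class of each vertex, and the block of each vertex that is not loose. Since $y$ is independent of $\mathcal S$, we have $I(y;z\mid G,G')\le I(y;z\mid\mathcal S)$. Write $y^{\rm c},z^{\rm c}$ for the core features and $y^{\rm o},z^{\rm o}$ for the others. By the chain rule,
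$$I(y;z\mid\mathcal S)\le I(y^{\rm c};z^{\rm c}\mid\mathcal S)+I(y^{\rm o};z,y^{\rm c}\mid\mathcal S)+I(z^{\rm o};y,z^{\rm c}\mid\mathcal S).\tag{8}$$

*Features outside the cores.* Choose a finite quantizer $[\cdot]$ such that partners satisfy $I(y_1;z_1\mid[y_1])\le1/b$. This is possible because $I(y_1;z_1)<\infty$. Let $W$ be the quantized features of the loose vertices of $G$.

Given $\mathcal S$, the law of $(W,z,y^{\rm c})$ is invariant under automorphisms of $G$ supported on loose components. So $W$ carries information about $(z,y^{\rm c})$ only through its orbit. Loose components have at most $m$ vertices, so there are $n^{O(1)}$ orbits for fixed $b$. Hence $I(W;z,y^{\rm c}\mid\mathcal S)=o(n)$.

Revealing $\pi^*$ bounds the remaining information $I(y^{\rm o};z,y^{\rm c}\mid\mathcal S,W)$ by $1/b$ per loose vertex and $\kappa$ per exceptional vertex. By Lemma 7, the second term of (8) is $O(nb^{-1/2})+o(n)$. The third term is symmetric.

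*Features in the cores.* Name each core or exceptional vertex by its block, its class and the rank of its label there. Let $X=(X_\beta)_\beta$. Let $E$ record, for both graphs,

- the number of exceptional vertices in each block,
- all exceptional edges,
- the multiset of isomorphism types of the loose components.

The pair $(X,E)$ determines $\mathcal S$ up to a uniformly random assignment of labels that is independent of the features. Therefore
$$I(y^{\rm c};z^{\rm c}\mid\mathcal S)=I(y^{\rm c};z^{\rm c}\mid X,E)\le I(y^{\rm c};z^{\rm c}\mid X)+H(E).$$
The blocks are independent given their counts, so the first term on the right is $\sum_\beta\mathbb E\iota_\beta$.

To bound $H(E)$, record an edge $e$ at the block of one end, using the two classes, the two ranks and the offset of the other block. Binomial and Gaussian tails show that the code lengths satisfy $\mathbb E\sum_e\ell_e^2=O(n\log^2b)$, with the sum over all edges. By Cauchy–Schwarz and Lemma 7, the exceptional edges cost $O(nb^{-1/4}\log b)$ bits. The counts cost $O(nb^{-d}\log b)$ bits, and the multisets cost $o(n)$. ∎

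The blocks are hidden from the algorithm. The next lemma shows that it can average over guesses for them at a small cost.

Let $Z=(z_{\pi^*(i)})_i$. Let $\mathcal O$ consist of $(G,G',z)$ and the algorithm's random choices, and let $P$ be the law of $Z$ given $\mathcal O$.

**Lemma 9** (A local prior). *For every $\varepsilon'>0$, one can compute from $\mathcal O$ in polynomial time a prior $Q$ for $Z$ such that $\mathbb E\,\mathrm{KL}(P_\Gamma\|Q_\Gamma)\le\varepsilon'n$ for large $n$. It is a product over cells of bounded size. Each factor is a bounded mixture of products of point masses and standard Gaussians.*

*Proof.* Take lists of size $k$ satisfying (7) with error $\varepsilon_1$, and then take $b$ large.

*Cells.* We use the random partition of Calinescu et al. (2005). Draw $\ell$ uniformly from the integers in $[m^2,2m^2]$, and give the vertices of $G$ random priorities. Each vertex joins the cell of the highest-priority vertex within graph distance $\ell$.

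Let $n_j$ be the size of the graph ball of radius $j$ around a vertex $i$. The ball of radius $m$ is split between cells with probability at most $1-n_{\ell-m}/n_{\ell+m}\le\log(n_{\ell+m}/n_{\ell-m})$. Averaging over $\ell$, the sum telescopes. The probability is therefore $O(m^{-1}\log b)$.

Put $M_1=m^{2d+1}$. For a cell $U$, consider the balls of radius $m$ in $G'$ around the members of $\bigcup_{i\in U}L(i)$. Let $U'$ be the union of those with at most $M_1$ vertices.

*The prior.* A *hypothesis* for $U$ is a collection of triples $(N,C,C')$. Here $N\le m$, the sets $C\subset U$ are disjoint and connected, and each $C'\subset U'$ is connected. If $|U|>M_1$, only the empty hypothesis is allowed.

Under a hypothesis, draw a partial matching for each triple independently from the table. Use the empty matching for triples absent from the table. Set $Z_i=z_j$ for matched pairs, and give every other $i\in U$ an independent standard Gaussian.

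Describe a triple by $N$, one root in each of $C$ and $C'$, and the edges leaving these sets in $G[U]$ and $G'[U']$. This uses an alphabet of size at most $M_2=4kM_1^2$. Give a nonempty hypothesis weight $M_2^{-2s}$, where $s$ is the length of its shortest description. These weights sum to at most $2/M_2$. Give the remaining weight to the empty hypothesis. Let $Q$ be the product over cells of the resulting mixtures, and let $q$ be the density of $Q_\Gamma$.

*Comparison.* Call a block with nonempty cores *captured* if $C_\beta$ lies in one cell $U$ with $|U|\le M_1$ and $C_\beta'\subset U'$. In each cell, keep only the hypothesis that lists the captured blocks.

Every edge leaving a core is cut, and there are $O(n/b)$ cut edges in expectation. So the expected total of the negative log-weights is $O(nb^{-1}\log M_2+n/M_2)=O(nb^{-1}\log b)$. Hence
$$\mathbb E\log\frac{q(y)}{p_0(y)}\ge\sum_\beta\mathbb E[\iota_\beta\mathbf 1\{\beta\text{ captured}\}]-O(nb^{-1}\log b).$$

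Condition on everything except the features. Gibbs' inequality gives $\mathbb E[\iota_\beta\mid\cdot\,]\le\kappa|C_\beta\cap C_\beta'|$, where partners are identified. A vertex $i\in C_\beta\cap C'_\beta$ can lie in an uncaptured block only if one of the following occurs:

- one of the two cores has at most $b$ vertices;
- both components of $i$ have more than $b$ vertices, but its list misses its partner;
- its ball of radius $m$ in $G$ is split;
- its ball of radius $4m^2$ in $G$, or of radius $m$ in $G'$, has more than $M_1$ vertices.

These events have total probability at most $\varepsilon_1+O(b^{-1/2})$. This follows, in order, from Lemma 7, from (7), from the partition bound and from Markov's inequality. Thus
$$\mathbb E\log\frac{q(y)}{p_0(y)}\ge\sum_\beta\mathbb E\iota_\beta-\kappa\varepsilon_1n-O(nb^{-1/2}).$$

Finally,
$$\mathbb E\,\mathrm{KL}(P_\Gamma\|Q_\Gamma)=I(y;z\mid G,G')-\mathbb E\log\frac{q(y)}{p_0(y)}.$$
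Apply Lemma 8, choosing $\varepsilon_1$ small and then $b$ large. Rounding the table entries within a factor of two costs only $O(1)$ per block, so finite precision suffices. ∎

Proposition 3 will now control posterior means. The last lemma turns this into control of posterior laws.

For a law $\mu$ on $\mathbb R$, let $p_\mu$ be the density of $\sqrt\gamma Z+\mathcal N(0,1)$ when $Z\sim\mu$. Let $\mu^y$ be the posterior and $m_\mu(y)$ its mean. Let $d_{\rm BL}$ denote the bounded Lipschitz distance.

**Lemma 10.** *For all $\gamma_1,\varepsilon_2>0$ there is $C$ such that the following holds for $\gamma\in[\gamma_1,\Gamma]$. Let $\mu,\nu$ be random laws with $\mathbb E\mu=\mathcal N(0,1)$, and let $y$ have density $p_\mu$ given $(\mu,\nu)$. Then*
$$\mathbb E\,d_{\rm BL}(\mu^y,\nu^y)\le\varepsilon_2+C\,\mathbb E(m_\mu(y)-m_\nu(y))^2.$$

*Proof.* With probability at least $1-1/A$, the law $\mu$ lies in the weakly compact set of laws with second moment at most $A$. Since $d_{\rm BL}\le2$, it suffices to prove the following for deterministic sequences. If $\mu_j\to\mu$, the strengths converge in $[\gamma_1,\Gamma]$, and $\int(m_{\mu_j}-m_{\nu_j})^2p_{\mu_j}\to0$, then $\int d_{\rm BL}(\mu_j^y,\nu_j^y)p_{\mu_j}(y)\,dy\to0$.

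We use the identities
$$\Big(\log\frac{p_\mu}{p_\nu}\Big)'=\sqrt\gamma\,(m_\mu-m_\nu),\qquad\int e^{\sqrt\gamma\,sx}\mu^y(dx)=e^{sy+s^2/2}\,\frac{p_\mu(y+s)}{p_\mu(y)}.$$
The densities $p_{\mu_j}$ are uniformly bounded below on compact intervals. By the first identity, every increment of $\log(p_{\mu_j}/p_{\nu_j})$ tends to zero. By the second, for every $y$ the Laplace transforms of $\mu_j^y$ and $\nu_j^y$ both converge everywhere to that of $\mu^y$. Hence $d_{\rm BL}(\mu_j^y,\nu_j^y)\to0$. Since $p_{\mu_j}\to p_\mu$ in $L^1$, dominated convergence applies. ∎

*Proof of Theorem 3.* Strengths below $\gamma_1$ contribute at most $\gamma_1$ to the integral, so consider $\gamma\in[\gamma_1,\Gamma]$. Take lists $L$ of size $k$ satisfying (7) with error $\varepsilon_0$. Separately, construct $Q$ by Lemma 9 with error $\varepsilon'$. Put $\tau(x)=(1-|x|/\delta)_+$ for some $\delta<1$, and define
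$$\hat P_{ij}=\mathbf 1\{j\in L(i)\}\ \mathbb E_Q[\tau(Z_i-z_j)\mid y].$$
Each nonzero entry is computed within one cell. The algorithm outputs a permutation maximizing $\sum_i\hat P_{i\hat\pi(i)}$, which is an assignment problem.

Let $P_{ij}=\mathbb P(\pi^*(i)=j\mid\mathcal O,y)$, and define
$$e_n(\gamma)=\frac1n\mathbb E\sum_i\sum_{j\in L(i)}|\hat P_{ij}-P_{ij}|.$$
Let $\mu_i$ and $\nu_i$ be the laws of $Z_i$ given $\mathcal O$ and all coordinates of $y$ except $y_i$, under $P$ and $Q$ respectively. They satisfy the hypotheses of Lemma 10 with observation $y_i$.

The lists and $\pi^*$ are independent of $z$, and two independent standard Gaussians are within $\delta$ with probability at most $\delta$. So for each list member $j$, the variable $\tau(Z_i-z_j)$ differs from $\mathbf 1\{\pi^*(i)=j\}$ by at most $\delta$ in expectation. Therefore
$$e_n(\gamma)\le k\delta+\frac{k}{\delta n}\sum_i\mathbb E\,d_{\rm BL}(\mu_i^{y_i},\nu_i^{y_i}).$$
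Lemma 10, Proposition 3 and Lemma 9 now give
$$\int_{\gamma_1}^\Gamma e_n(\gamma)\,d\gamma\le k\delta\Gamma+\frac k\delta(\varepsilon_2\Gamma+2C\varepsilon').\tag{9}$$

Let $\pi^\circ$ be the Bayes-optimal permutation. By (7) and Lemma 6, its correct matches outside the lists number at most $(\varepsilon_0+o(1))n$ in expectation, uniformly in $\gamma\le\Gamma$. Since $\hat\pi$ maximizes the estimated score,
$$\mathrm{ACC}_n(\gamma)\ge\frac1n\mathbb E\sum_i\hat P_{i\pi^\circ(i)}-e_n(\gamma)\ge\mathrm{OPT}_n(\gamma)-\varepsilon_0-2e_n(\gamma)-o(1).$$
Choose $\gamma_1$, $\varepsilon_0$, $\delta$, $\varepsilon_2$ and $\varepsilon'$ small, in this order. Then (9) proves the integral bound.

For the last assertion, apply this bound with $\Gamma=\gamma$ and error $\varepsilon(\gamma-\gamma_0)$. Draw $s$ uniformly from $[\gamma_0,\gamma]$, add Gaussian noise to reduce the feature strength to $s$, and run the algorithm. The function $\mathrm{OPT}_n$ is nondecreasing, so the accuracy is at least $\mathrm{OPT}_n(\gamma_0)-\varepsilon$. ∎
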